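\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\mc{\mathcal}
\def\tave{T_{\mathrm{ave}}}
\def\ones{\vec{1}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{Gossip with Independent Time-Symmetric Mobility: A One-Period Law above Logarithmic Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence time of averaging gossip is determined for $n$ mobile agents whose motion has memory. The trajectories are assumed independent, stationary and time-symmetric; they need not be Markov, mixing or identically distributed. The network is at least two-dimensional, and its expected density is uniform up to constants, with at least a large constant times $\log n$ agents in radio range. Under these assumptions it is shown that a fixed accuracy takes $\Theta(n/\gamma)$ exchanges in the worst case. Here $\gamma$ is the spectral gap of an explicit matrix that depends on the motion only through where agents go in one period of their own clocks. On a random geometric graph of radius $r$, with $m$ agents that cover distance $v$ per period, this gives $\Theta(n^2/(nr^2+m\min\{v,1\}^2))$ for the random walk, random waypoint and random direction models alike. In the same setting, and up to constants, a conjecture of Sarwate and Dimakis follows: slowing random walkers down cannot help, and memoryless mobility is best.
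\end{abstract}

\section{Introduction}

In averaging gossip, each agent of a network holds a number, and randomly chosen neighbors repeatedly replace their two numbers by the mean. The scheme needs neither routing nor a coordinator, which has made it a basic routine in distributed estimation and optimization. When successive pairs are drawn independently, its running time is governed by a single spectral gap \cite{Boyd}. A static random geometric graph with $n$ agents and radius $r$ needs $\Theta(n/r^2)$ exchanges for a fixed accuracy, which is almost quadratic in $n$ near the connectivity threshold.

Sarwate and Dimakis \cite{SD} asked how much of this cost disappears when the agents move. They obtained answers for agents that draw a fresh location before every exchange in the network, that is, about $n$ times between two of their own clock ticks. They noted that the random walk, random waypoint and random direction models reduce to this case if the network waits for the motion to mix between exchanges. They left the analysis without waiting open, and conjectured that walks that mix more slowly help less and that the memoryless model helps most. The difficulty is that memory makes the averaging matrices dependent. Moreover, the waypoint and direction models are not reversible Markov processes.

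Later work gives conditions for consensus over stationary or Markovian graph sequences \cite{TJ,MBS}, and computable rate bounds for Markovian push-sum \cite{GK}. The mixing of a walk on a dynamic graph has been bounded through time-averaged transition matrices \cite{SZ}, and by comparison with a static walk when the edges refresh independently \cite{HS}. The effect of speed on information dissemination is studied in \cite{CMPS,CSA,ZZD}. Closest in spirit is the mobile conductance of Zhang, Zhang and Dai \cite{ZZD}, which bounds the rumor spreading time from above using a single move of a Markov mobility model. We are not aware of a published two-sided estimate for averaging that covers the standard mobility models.

\textbf{Main Results:} We consider independent stationary trajectories in which a trip from one place to another is as likely as the reverse trip. The network is at least two-dimensional, with a roughly uniform expected density of at least $C_0\log n$ agents per radio range. Our first result is that, for initial data that may depend on the initial positions, a fixed accuracy takes $\Theta(n/\gamma)$ exchanges. The number $\gamma$ is the gap of a walk on locations that either makes one radio hop or rides with an agent for at most one clock period. How the motion behaves over longer times, including whether it mixes at all, affects only the constant. Accuracy $\epsilon \ge 1/n$ costs at most a further factor $\log \epsilon^{-1}$, and for reversible Markov motion we show that this factor is necessary.

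Our second result is the conjecture of \cite{SD}, up to constants and under the same assumptions. It holds even if each agent changes its speed by a different factor. At fixed accuracy it also holds without the Markov property.

Finally, we find the order of the averaging time at fixed accuracy for the standard models on a random geometric graph, for every speed and every number of mobile agents. Two consequences may be unexpected. A model that mixes polynomially faster than another can average polynomially more slowly. Also, agents that travel in straight lines can need more physical time to agree when they gossip more often.

The lower bound uses a test function that is smoothed along each trajectory, and controls the random currents of agents by effective resistances. The upper bound rests on a concentration theorem for the spectral gap of a graph with independent random edges. On planar grids this theorem saves a logarithm over the matrix Chernoff bound, which lets us reach the order of the connectivity threshold.

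\section{Network model and preliminaries}

\subsection{Time model}

Each agent has an independent Poisson clock of rate $1$, as in \cite{Boyd}. We call one unit of time a \emph{period}. The agents move in continuous time, independently of the clocks and of the values they hold, and exchanges are instantaneous. An interval of $t$ periods contains $nt$ ticks on average, and we report running times in ticks.

\subsection{Network and mobility model}
\label{sec:model}

The agents $\mc{A}=\{1,\dots,n\}$ move in a space $\mc{G}$ with a symmetric measurable neighbor relation. Agent $i$ is at $l_i(t)$ at time $t\in\mathbb{R}$, and $l(t)=(l_i(t))_{i\in\mc{A}}$. We write $\norm{\cdot}$ and $\norm{\cdot}_1$ for the Euclidean and $\ell_1$ norms, and $M[f]=f^TMf$ for a symmetric matrix $M$. A \emph{Laplacian} is a matrix with $M[f]=\sum_{\{u,w\}}c_{uw}(f(u)-f(w))^2$ for some edge weights $c_{uw}\ge0$. Its second smallest eigenvalue is $\lambda_2(M)$ and its pseudoinverse is $M^+$.

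Fix a constant $\beta\ge1$. We make one assumption on the geometry.

\begin{itemize}
\item[(G)] The space $\mc{G}$ is partitioned into $N\ge2$ cells, which are the vertices of a graph $H$ with degrees at most $\beta$. Locations in equal or adjacent cells are neighbors, and neighboring locations lie in cells at distance at most $\beta$ in $H$. The Laplacian $L_H$ of $H$, with unit weights, satisfies the two-dimensional Nash inequality
\begin{align}
\norm{y}^4\le\beta\,L_H[y]\,\norm{y}_1^2\qquad\text{whenever }\textstyle\sum_u y(u)=0.
\label{eq:nash}
\end{align}
\end{itemize}

This is the sense in which the network is at least two-dimensional. Discrete tori of every dimension $d\ge2$ satisfy \eqref{eq:nash}; see the Appendix. Let $X_i(t)$ be the cell containing $l_i(t)$, and put $\rho=n/N$. We make three assumptions on the motion.

\begin{itemize}
\item[(M1)] The trajectories $l_1,\dots,l_n$ are independent, stationary and jointly measurable.
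\item[(M2)] For all $i$ and $s$, the pairs $(X_i(0),X_i(s))$ and $(X_i(s),X_i(0))$ have the same law.
\item[(M3)] For each cell $u$, the expected occupancy $\rho_u=\sum_i\Prob(X_i(0)=u)$ lies in $[\rho/\beta,\beta\rho]$.
\end{itemize}

Different agents may have different laws, some may be at rest, and there is no bound on speed.

Our running example is the random geometric graph (RGG) on the unit torus $(\mathbb{R}/\mathbb{Z})^2$, where points within distance $r\le1/2$ are neighbors. A $K\times K$ array of square cells with $K=\lceil\sqrt5/r\rceil$ satisfies (G) with $\beta=6$, and $\rho=\Theta(nr^2)$. In the following models the positions at time $0$ are independent and uniform. There are $m$ mobile agents, each in its stationary regime, and the rest do not move.

\begin{enumerate}
\item In the \emph{random walk} model, an agent takes steps of length $h\le r$ at rate $v^2/h^2$, each in a uniformly chosen one of the four axis directions.
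\item In the \emph{L\'evy flight} model of index $\alpha\in(0,2]$, increments are independent, and the increment over time $s$ has characteristic function $\xi\mapsto\exp(-s(v|\xi|)^\alpha)$. Brownian motion is the case $\alpha=2$.
\item In the \emph{random waypoint} model, an agent visits independent uniform points along shortest paths at speed $v$. In the \emph{random direction} model, it travels at speed $v$ along legs with independent uniform directions and exponential lengths of mean $1$.
\item In the \emph{bidirectional} model, $m_1$ agents circle the torus horizontally and $m_2$ vertically, at speed $v$. Each chooses its orientation once by a fair coin.
\item In the \emph{local} model, an agent goes around a circle of radius $a$ at speed $v$, with an orientation chosen once by a fair coin.
\end{enumerate}

All of these laws are invariant under translations and time reversal, so (M1)--(M3) hold.

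\section{Algorithm and main results}

\subsection{The algorithm}

We use the algorithm of \cite{Boyd,SD} without modification. When the clock of agent $i$ ticks, it picks an agent $j\ne i$ uniformly among its current neighbors, if it has any. Both then replace their values by $(x_i+x_j)/2$. Let $\bar x$ be the average of the initial values and let $z(t)=x(t)-\bar x\ones$ be the error. The $\epsilon$-averaging time is
\begin{align}
\tave(n,\epsilon)=n\cdot\sup_{x(0)}\ \inf\left\{t:\Prob\big(\norm{z(t)}>\epsilon\norm{x(0)}\big)\le\epsilon\right\}.
\end{align}
The probability is over both motion and gossip. The supremum is over measurable functions $x(0)$ of the initial locations $l(0)$, as when sensors sample a spatial field. Our lower bound uses this freedom. Our upper bound holds even if $x(0)$ depends on the entire trajectories.

\subsection{Main results}

For a function $\phi$ on the cells, define the Laplacians
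\begin{align}
D_i[\phi]=\int_0^1\E\big(\phi(X_i(s))-\phi(X_i(0))\big)^2\,ds,
\qquad D=L_H+\frac1\rho\sum_{i=1}^nD_i.
\end{align}
The \emph{one-period gap} is $\gamma=\lambda_2(D)$. The $N\times N$ matrix $D$ depends on the motion only through the expected number of agents that go from one cell to another over time lags of at most one period.

\begin{theorem}[One-period law]
\label{thm:main}
There are constants $c,C,C_0>0$, depending only on $\beta$ and with $cC_0\ge1$, such that the following holds. Assume (G), (M1)--(M3) and $\rho\ge C_0\log n$. Then for $e^{-c\rho}\le\epsilon\le1/4$,
\begin{align}
c\,\frac n\gamma\ \le\ \tave(n,\epsilon)\ \le\ C\,\frac n\gamma\log\epsilon^{-1}.
\end{align}
If each $l_i$ is a reversible Markov process, then also $\tave(n,\epsilon)\ge c\,(n/\gamma)\log\epsilon^{-1}$.
\end{theorem}

Some lower limit on $\epsilon$ is needed, because agents at rest in random positions may be disconnected forever.

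For the RGG with $nr^2$ at least a large constant times $\log n$, and any fixed $\epsilon\le1/4$, we obtain the following orders for $\tave$. Here $\hat v=\min\{v,1\}$.
\begin{itemize}
\item Random walk, random waypoint and random direction: $n^2/(nr^2+m\hat v^2)$.
\item L\'evy flights: $n^2/(nr^2+m\hat v^\alpha)$.
\item Bidirectional motion: $n^2/(nr^2+\min\{m_1,m_2\}\hat v^2)$.
\item Local motion: $n^2/(nr^2+m\min\{a,\hat v\}^2)$.
\end{itemize}

\section{Upper and lower bounds on convergence time}

Throughout this section the hypotheses of Theorem \ref{thm:main} are in force. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\beta$, and $c,C$ may change from line to line. None of them depends on $C_0$, which is chosen last. Since $n\ge\rho\ge C_0\log n$, we may assume that $n$ is large, and we may absorb fixed powers of $n$ into $e^{-c\rho}$.

\subsection{Convergence analysis}

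Inequality \eqref{eq:nash} and $\norm{y}_1^2\le N\norm{y}^2$ bound $\lambda_2(L_H)$ from below. Also $L_H[\phi]\le2\beta\norm\phi^2$ and $\sum_iD_i[\phi]\le4\beta\rho\norm\phi^2$. Hence
\begin{align}
\frac1{\beta n}\le\frac1{\beta N}\le\lambda_2(L_H)\le\gamma\le6\beta.
\label{eq:range}
\end{align}

Let $d_i(t)$ be the number of neighbors of agent $i$ at time $t$. Neighbors $i$ and $j$ average at rate $1/d_i+1/d_j$. Let $Q_t$ be the Laplacian on $\mc{A}$ whose weights are half of these rates, so that $\norm{Q_t}\le\tr Q_t\le n$. An exchange lowers $\norm z^2$ by $(z_i-z_j)^2/2$, which is also the squared length of the jump of $z$. Write $\E'$ for expectation given the trajectories. Given the trajectories, $z(t)-z(0)+\int_0^tQ_sz(s)\,ds$ is a martingale, and its second moment is
\begin{align}
\int_0^t\E'Q_s[z(s)]\,ds=\norm{z(0)}^2-\E'\norm{z(t)}^2.
\label{eq:energy}
\end{align}

Call a time $t$ \emph{regular for} $A\subseteq\mc{A}$ if every cell then contains between $\rho/(8\beta)$ and $2\beta\rho$ agents of $A$. Put $\rho_u^A=\sum_{i\in A}\Prob(X_i(0)=u)$. If $\rho^A_u\ge\rho/(4\beta)$ for every $u$, the Chernoff bound gives, for each $t$,
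\begin{align}
\Prob(t\text{ is not regular for }A)\le e^{-c\rho}.
\label{eq:regular}
\end{align}
Let $R_t^A$ be the Laplacian on $A$ with weight $1/\rho$ on each pair of agents that occupy equal or adjacent cells at time $t$.

\begin{lemma}
\label{lem:local}
(a) If $t$ is regular for $A$, and $y(u)$ is the mean of $f\in\mathbb{R}^A$ over the agents of $A$ in cell $u$, then
\begin{align*}
\sum_{j\in A}\big(f_j-y(X_j(t))\big)^2+\rho L_H[y]\lesssim R^A_t[f].
\end{align*}
(b) If $t$ is regular for $\mc{A}$, then $\norm{Q_t}\lesssim1$, and for all $f\in\mathbb{R}^n$ and all functions $\phi$ on the cells,
\begin{align*}
R_t^{\mc{A}}[f]\lesssim Q_t[f]\lesssim\sum_i\big(f_i-\phi(X_i(t))\big)^2+\rho L_H[\phi].
\end{align*}
\end{lemma}

\begin{IEEEproof}
(a) By Jensen's inequality, $(f_j-y(u))^2$ is at most the mean of $(f_j-f_k)^2$ over $k$ in cell $u$. Likewise $(y(u)-y(w))^2$ is at most its mean over $j$ in $u$ and $k$ in $w$. Sum these bounds.

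(b) Every $d_i$ is of order $\rho$, so all nonzero weights of $Q_t$ are of order $1/\rho$. This gives the first inequality. For the second, split $f_i-f_j$ into $f_i-\phi(X_i)$, $\phi(X_i)-\phi(X_j)$ and $\phi(X_j)-f_j$, and expand the middle term along a path of length at most $\beta$ in $H$. Each edge of $H$ is used by $O(\rho^2)$ pairs of agents. Taking $\phi=0$ bounds $\norm{Q_t}$.
\end{IEEEproof}

\begin{lemma}
\label{lem:subadd}
Let $\delta(s)^2=\E(\phi(X_i(s))-\phi(X_i(0)))^2$. Then $\delta(s)^2\le\frac6v\int_0^v\delta(a)^2\,da$ for $0\le s\le v$.
\end{lemma}

\begin{IEEEproof}
Stationarity gives $\delta(s)^2\le2\delta(a)^2+2\delta(|a-s|)^2$. Average over $a\in[0,v]$.
\end{IEEEproof}

We also need an estimate that applies both to $H$ and to networks of agents. Let $\kappa\ge1$ and $1\le b\le n$. A Laplacian $M_0$ on at most $n$ vertices is \emph{$b$-thick}, with constant $\kappa$, if it has the following two properties.
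\begin{itemize}
\item[(T1)] Every edge has weight at most $\kappa/b$, and the total weight at every vertex is at least $1/\kappa$.
\item[(T2)] Every $f$ with zero sum satisfies $\norm f^2\le\kappa\big(M_0[f]+\norm f_1\sqrt{M_0[f]/b}\,\big)$.
\end{itemize}
By (G), $L_H$ is $1$-thick. The next lemma is proved in the Appendix by the method of Nash \cite{Nash,DSC}.

\begin{lemma}
\label{lem:thick}
Let $M_0$ be $b$-thick and let $M-M_0$ be a Laplacian. Let $\Pi_\lambda$ be the spectral projection of $M$ onto the eigenvalues in $(0,\lambda]$. For every vertex $u$ and every $0<\lambda\le1/(2\kappa)$,
\begin{align*}
\lambda_2(M)\gtrsim\frac1n,\qquad M^+(u,u)\lesssim1+\frac{\log n}b,\qquad\Pi_\lambda(u,u)\lesssim\frac\lambda b,
\end{align*}
with constants depending only on $\kappa$.
\end{lemma}

\subsection{Lower bounds}

We want to show that a slow mode of $D$ survives for about $1/\gamma$ periods. The obstacle is that moving agents carry values without dissipating any error, and the field they carry depends on their own past. Assumption (M2) makes the current of agents vanish in expectation. We bound its fluctuation in the norm dual to $L_H$, which controls its action on all fields at once. This resembles the $H_{-1}$ condition for walks in divergence-free environments \cite{KT}. It costs a resistance of order $\log n$, which the density $\rho$ absorbs.

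\begin{proposition}
\label{prop:lower}
There are a time $T\gtrsim1/\gamma$ and an initial vector $x(0)=g(l(0))$ such that $\E\norm{x(0)}^2=1$, $\E\norm{x(0)}^4\le2$ and
\begin{align}
\E\ip{g(l(T))}{z(T)}\ge0.95.
\label{eq:survive}
\end{align}
\end{proposition}

\begin{IEEEproof}
Let $c_1>0$ be a small constant, fixed below. If $\gamma>c_1$, take $T=1/100$. The expected number of exchanges by time $T$ is at most $nT$, so some agent $i$ takes part in one with probability at most $2T$. For the coordinate vector $g=e_i$, the left side of \eqref{eq:survive} is at least $1-2T-1/n$, as required.

Now let $\gamma\le c_1$ and $T=c_1/\gamma$. Shift and scale an eigenvector of $D$ for $\gamma$ to obtain $\phi$ with $\sum_u\rho_u\phi(u)=0$ and $\sum_u\rho_u\phi(u)^2=1$. By (M3),
\begin{align}
\rho L_H[\phi]+\sum_iD_i[\phi]\le\beta\gamma,\qquad\max_u\phi(u)^2\le\beta/\rho\le1.
\label{eq:phi}
\end{align}
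Take $x_i(0)=\phi(X_i(0))$. Then $\E\norm{x(0)}^2=1$. Independence gives $\E\norm{x(0)}^4\le2$ and $\E(\sum_ix_i(0))^2\le1$, so $\E\norm{z(0)}^2\ge1-1/n$.

Define the test function and its almost everywhere derivative by
\begin{align*}
\psi_i(t)=\frac12\int_{-1}^1\phi(X_i(t+s))\,ds,\qquad
\xi_i(t)=\frac{\phi(X_i(t+1))-\phi(X_i(t-1))}2.
\end{align*}
Jensen's inequality, \eqref{eq:phi} and Lemma \ref{lem:subadd} give
\begin{align}
\E\norm{\psi(t)-g(l(t))}^2\lesssim\gamma,\qquad\E\norm{\xi(t)}^2\lesssim\gamma.
\label{eq:psi}
\end{align}
By stationarity and (M2), the pairs $(X_i(t),X_i(t+1))$ and $(X_i(t),X_i(t-1))$ have the same law. The vectors $\xi_i(t)e_{X_i(t)}\in\mathbb{R}^N$ are therefore independent and have mean zero. Let $S_t$ be their sum. Lemma \ref{lem:thick} applied to $L_H$ gives
\begin{align}
\E\big(L_H^+[S_t]+\ip{S_t}{\ones}^2\big)=\sum_i\E\,\xi_i(t)^2\big(L_H^+(X_i(t),X_i(t))+1\big)\lesssim\gamma\log n.
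\label{eq:current}
\end{align}

The quantity $F(t)=\ip{\psi(t)}{z(t)}$ jumps at exchanges, and between them it has derivative $\ip{\xi(t)}{z(t)}$. We bound the two contributions separately, using $\int_0^T\E Q_t[z(t)]\,dt\le1$ from \eqref{eq:energy}.

\emph{Exchanges.} An exchange between $i$ and $j$ changes $F$ by $-\frac12(\psi_i-\psi_j)(z_i-z_j)$. By Cauchy--Schwarz, the expected sum of the absolute jumps is at most $(\int_0^T\E Q_t[\psi(t)]\,dt)^{1/2}$. When $t$ is regular for $\mc{A}$ we apply Lemma \ref{lem:local}(b), and otherwise we use $Q_t[\psi(t)]\le n^2$. Then \eqref{eq:range}, \eqref{eq:regular}, \eqref{eq:phi} and \eqref{eq:psi} give $\E Q_t[\psi(t)]\lesssim\gamma$. The jumps thus contribute $O(\sqrt{\gamma T})$.

\emph{Motion.} Let $t$ be regular for $\mc{A}$. Let $n_u$ be the number of agents in cell $u$ and $y(u)$ the mean of $z(t)$ over them. Then
\begin{align*}
\ip\xi z=\sum_i\xi_i\big(z_i-y(X_i)\big)+\ip{S_t}y.
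\end{align*}
Write $y=y^\circ+\bar y\ones$, where $y^\circ$ has zero sum. Since $\sum_un_uy(u)=0$ and $n_u\le2\beta\rho$, we have $|\bar y|\le2\beta\norm{y^\circ}/\sqrt N\lesssim L_H[y]^{1/2}$ by \eqref{eq:range}. Also $\ip{S_t}{y^\circ}^2\le L_H^+[S_t]\,L_H[y]$. Lemma \ref{lem:local} now yields
\begin{align*}
\ip\xi z^2\lesssim Q_t[z]\left(\norm\xi^2+\frac{L_H^+[S_t]+\ip{S_t}{\ones}^2}\rho\right).
\end{align*}
By \eqref{eq:psi}, \eqref{eq:current} and $\rho\ge\log n$, the last factor has expectation $O(\gamma)$. At other times $|\ip\xi z|\le n$. Cauchy--Schwarz gives
\begin{align*}
\int_0^T\E|\ip{\xi(t)}{z(t)}|\,dt\lesssim\sqrt{\gamma T}+Tne^{-c\rho}\lesssim\sqrt{c_1}.
\end{align*}

Thus $\E|F(T)-F(0)|\lesssim\sqrt{c_1}$. By \eqref{eq:psi}, replacing $\psi(t)$ with $g(l(t))$ at $t=0$ and $t=T$ costs $O(\sqrt{c_1})$. Since $\ip{g(l(0))}{z(0)}=\norm{z(0)}^2$, the left side of \eqref{eq:survive} is at least $1-1/n-C\sqrt{c_1}$. Choose $c_1$ small.
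\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Use the initial vector of Proposition \ref{prop:lower}. If $\Prob(\norm{z(t)}>\epsilon\norm{x(0)})\le\epsilon$, then $\norm{z(t)}\le\norm{x(0)}$ and Cauchy--Schwarz give
\begin{align}
\E\norm{z(t)}^2\le\epsilon^2+\sqrt{2\epsilon}\le\min\{0.8,\,2\sqrt\epsilon\}.
\label{eq:convert}
\end{align}
But \eqref{eq:survive} gives $\E\norm{z(T)}^2\ge0.9$, and $\norm{z(t)}$ never increases. Hence $\tave\ge nT$.

Suppose now that the trajectories are reversible Markov processes. Let $\Phi_t$ be the product of the averaging matrices used up to time $t$. For square integrable $\mathbb{R}^n$-valued functions $f$ of the configuration, put
\begin{align*}
(P_tf)(l(t))=\E[\Phi_tf(l(0))\mid l(t)].
\end{align*}
By the Markov property, $(P_t)$ is a semigroup. Reversing time on $[0,t]$ preserves the joint law of motion and gossip, and it transposes $\Phi_t$ because each factor is symmetric. So $P_t$ is self-adjoint, and $P_T=P_{T/2}^2$ is positive semidefinite.

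Let $f$ be the projection of $g$ onto the vectors with zero sum. Its $L^2$ norm is at most $1$, and \eqref{eq:survive} says that $\ip f{P_Tf}\ge0.95$. Jensen's inequality for the spectral measure gives $\ip f{P_{kT}f}\ge0.95^k$ for integers $k\ge1$. Therefore $\E\norm{z(kT)}^2\ge0.9^k$. Together with \eqref{eq:convert}, this gives $\tave\gtrsim nT\log\epsilon^{-1}$.
\end{IEEEproof}

\subsection{Upper bounds}

We show that the contacts available during a single period already form a graph with gap of order at least $\gamma$. This holds with high probability for all vectors simultaneously, so no independence between periods is needed. Put $\bar Q=\int_0^1Q_t\,dt$. The first lemma is a gossip version of the time-averaging argument of \cite{SZ}.

\begin{lemma}
\label{lem:round}
Let $\Lambda=\int_0^1\norm{Q_t}dt$. Then
\begin{align*}
\E'\norm{z(1)}^2\le\left(1-\frac{\lambda_2(\bar Q)}{2+4\Lambda(1+\Lambda)}\right)\norm{z(0)}^2.
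\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $\mc{D}$ be the value of \eqref{eq:energy} at $t=1$. We have $\norm{Q_sz}^2\le\norm{Q_s}Q_s[z]$, so $\E'\|\int_0^tQ_sz(s)\,ds\|^2\le\Lambda\mc{D}$ for $t\le1$. Adding the martingale part gives $\E'\norm{z(t)-z(0)}^2\le2(1+\Lambda)\mc{D}$. Now integrate
\begin{align*}
Q_t[z(0)]\le2Q_t[z(t)]+2\norm{Q_t}\norm{z(t)-z(0)}^2
\end{align*}
and take expectations to get $\bar Q[z(0)]\le(2+4\Lambda(1+\Lambda))\mc{D}$.
\end{IEEEproof}

Next we compare a random graph with its mean. Sampling by effective resistance with the matrix Chernoff bound \cite{SS,Tropp} would require $\rho\gtrsim\log^2n$ in the plane, with one logarithm from the resistance and one from the dimension. In the following theorem the two logarithms add instead of multiplying. The proof replaces the summands of a trace exponential one at a time, in the manner of Lindeberg.

\begin{theorem}[Concentration of the gap]
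\label{thm:sample}
For each $\kappa\ge1$ there are $c,C>0$ with the following property. Let $C\log n\le\rho\le n$ and $1\le b\le\rho$, and let $M_0$ be $b$-thick with constant $\kappa$. Let $(V_i)$ be at most $n$ independent random Laplacians with $\tr V_i\le\kappa b/\rho$. Put $\gamma_0=\min\{1,\lambda_2(M_0+\sum_i\E V_i)\}$. Then
\begin{align*}
\Prob\Big(\lambda_2\Big(M_0+\sum_iV_i\Big)<c\gamma_0\Big)\le e^{-c\rho}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Constants in this proof depend only on $\kappa$. Put $\lambda=\gamma_0/(4\kappa)$, $s=\rho/\lambda$ and $F(M)=\tr e^{-sM}-1$. Lemma \ref{lem:thick} gives $s\lesssim n^2$.

Let $M-M_0$ and $V$ be Laplacians with $\tr V\le\kappa b/\rho$. For $a\in[0,1]$, let
\begin{align*}
G(a)=\tr\big(e^{-s(M+aV)}V\big),\qquad\text{so that}\qquad\frac d{da}F(M+aV)=-sG(a).
\end{align*}
Write $V_{jk}$ for the entries of $V$ in an orthonormal eigenbasis of $M+aV$, with eigenvalues $\lambda_j$. Since $V\ones=0$, Duhamel's formula gives
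\begin{align}
-G'(a)=\sum_{j,k\ge2}V_{jk}^2\int_0^se^{-\tau\lambda_j-(s-\tau)\lambda_k}\,d\tau.
\label{eq:duhamel}
\end{align}
We have $V_{jk}^2\le V_{jj}V_{kk}$. The terms in which both eigenvalues exceed $\lambda$ therefore total at most $\kappa^2se^{-\rho}$. In the other terms we may assume, at the cost of a factor $2$, that $\lambda_j\le\min\{\lambda,\lambda_k\}$. The integral is then at most
\begin{align*}
e^{-s\lambda_j}\min\Big\{s,\frac1{\lambda_k-\lambda_j}\Big\}\le e^{-s\lambda_j}\Big(s\,\mathbf{1}\{\lambda_k\le2\lambda\}+\frac2{\lambda_k}\Big).
\end{align*}
These terms total at most $2G(a)\tr(VW)$, where $W=s\Pi_{2\lambda}+2(M+aV)^+$ and the projection is that of $M+aV$. A Laplacian is at most twice its diagonal in the semidefinite order. Lemma \ref{lem:thick} thus gives
\begin{align*}
\tr(VW)\le2\tr V\,\max_uW(u,u)\lesssim\frac b\rho\Big(\frac{s\lambda}b+1+\frac{\log n}b\Big)\lesssim1.
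\end{align*}
Hence $-G'\le\Gamma G+\kappa^2se^{-\rho}$ for a constant $\Gamma$. With $\theta=e^{-\Gamma}$, we get $G(a)\ge\theta G(0)-\kappa^2se^{-\rho}$ on $[0,1]$, and so
\begin{align*}
F(M+V)\le F(M)-\theta s\tr(e^{-sM}V)+\kappa^2s^2e^{-\rho}.
\end{align*}
The right side is affine in $V$. By \eqref{eq:duhamel}, $a\mapsto F(M+a\E V_i)$ is convex and so lies above its tangent at $0$. Taking expectations gives
\begin{align*}
\E F(M+V_i)\le F(M+\theta\,\E V_i)+\kappa^2s^2e^{-\rho}.
\end{align*}
Apply this to each $i$ in turn, conditioning on the summands not yet replaced. Since $\lambda_2(M_0+\theta\sum_i\E V_i)\ge\theta\gamma_0$,
\begin{align*}
\E F\Big(M_0+\sum_iV_i\Big)\le ne^{-s\theta\gamma_0}+n\kappa^2s^2e^{-\rho}\lesssim n^5e^{-\theta\rho}.
\end{align*}
If $\lambda_2(M_0+\sum_iV_i)<\theta\lambda/2$, then $F\ge e^{-\theta\rho/2}$. Markov's inequality finishes the proof.
\end{IEEEproof}

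We use Theorem \ref{thm:sample} twice. The first application divides the agents into a set $A$ that will serve as vertices and a set $B$ that will supply independent random edges.

\begin{lemma}
\label{lem:split}
There is a deterministic partition $\mc{A}=A\cup B$ such that $\rho_u^A,\rho_u^B\ge\rho/(4\beta)$ for all $u$, and $\lambda_2(L_H+\rho^{-1}\sum_{i\in B}D_i)\gtrsim\gamma$.
\end{lemma}

\begin{IEEEproof}
Assign the agents by independent fair coins. The Chernoff bound gives the first property with probability at least $1-e^{-c\rho}$. For the second, apply Theorem \ref{thm:sample} with $M_0=L_H$, $b=1$ and $V_i=\mathbf{1}\{i\in B\}D_i/\rho$. Here $\tr D_i\le2$, and $\gamma_0\ge\min\{1,\gamma/2\}\gtrsim\gamma$ by \eqref{eq:range}. Some assignment therefore has both properties.
\end{IEEEproof}

Fix this partition. The agents of $A$ move, so the field seen by an agent of $B$ changes with time. Such a field might travel along with $B$ and escape being averaged. The next lemma uses (M2) to rule this out.

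\begin{lemma}
\label{lem:wave}
Let $(y_t)_{0\le t\le1}$ be a deterministic, bounded, measurable family of functions on the cells, and put
\begin{align*}
\eta^2=\sum_{i\in B}\E\min_{q\in\mathbb{R}}\int_0^1\big(y_t(X_i(t))-q\big)^2dt.
\end{align*}
Then there is a number $q_0$ such that
\begin{align*}
\gamma\rho\int_0^1\|y_t-q_0\ones\|^2dt\lesssim\eta^2+\rho\int_0^1L_H[y_t]\,dt.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Work in the Hilbert space of random vectors indexed by $B$, with norm $|Y|=(\sum_{i\in B}\E Y_i^2)^{1/2}$. Put $J_t\phi=(\phi(X_i(t)))_{i\in B}$. By stationarity, $U^aJ_t\phi=J_{t+a}\phi$ defines a group of isometries on the closed span of these vectors. By (M2), $|J_ty_t-J_sy_s|=|J_{-t}y_t-J_{-s}y_s|$.

Let $Y=\int_0^1J_ty_t\,dt$ and $Z=\int_0^1J_{-t}y_t\,dt$. A variance is half the mean squared difference, so
\begin{align}
\int_0^1|J_ty_t-Y|^2dt=\int_0^1|J_{-t}y_t-Z|^2dt=\eta^2.
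\label{eq:two}
\end{align}
Apply $U^{2t}$ inside the second integral. The triangle inequality shows that $e(t)=|U^{2t}Z-Y|$ satisfies $\int_0^1e(t)^2dt\le4\eta^2$. For $a\in[0,1]$ and $t\in[0,1/2]$, we have $|U^aZ-Z|\le e(t+a/2)+e(t)$. Averaging over $t$ gives
\begin{align*}
|U^aZ-Z|\le8\eta\qquad(0\le a\le1).
\end{align*}
Applying $U^t$ inside the second integral of \eqref{eq:two} now gives $\int_0^1|J_0y_t-Z|^2dt\le(9\eta)^2$. For $\phi=\int_0^1y_t\,dt$ and $0\le a\le1$, it follows that
\begin{align*}
|J_0\phi-Z|\le9\eta,\qquad\int_0^1|J_0(y_t-\phi)|^2dt\le(9\eta)^2,\qquad|J_a\phi-J_0\phi|\le26\eta.
\end{align*}
Since $\rho^B_u\ge\rho/(4\beta)$, the second bound gives $\rho\int_0^1\norm{y_t-\phi}^2dt\lesssim\eta^2$. The third gives $\sum_{i\in B}D_i[\phi]\lesssim\eta^2$. By convexity, $L_H[\phi]\le\int_0^1L_H[y_t]\,dt$. If $q_0$ is the mean of $\phi$, Lemma \ref{lem:split} yields
\begin{align*}
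\gamma\rho\|\phi-q_0\ones\|^2\lesssim\eta^2+\rho\int_0^1L_H[y_t]\,dt.
\end{align*}
Combine this with the bound on $y_t-\phi$, using $\gamma\le6\beta$.
\end{IEEEproof}

\begin{proposition}
\label{prop:gap}
With probability at least $1-e^{-c\rho}$, both $\Lambda\lesssim1$ and $\lambda_2(\bar Q)\gtrsim\gamma$.
\end{proposition}

\begin{IEEEproof}
Let $I$ and $I'$ be the sets of times in $[0,1]$ that are regular for $A$ and for $\mc{A}$, respectively. By \eqref{eq:regular} and Markov's inequality, both have measure at least $1-n^{-3}$, except with probability $e^{-c\rho}$. On that event $\Lambda\lesssim1$. In Steps 1--3 we condition on the trajectories of $A$, which determine $I$, and assume $|I|\ge1-n^{-3}$.

\emph{Step 1: the network on $A$.} Put $M_0=\int_IR_t^A\,dt$. We claim that $M_0$ is $\rho$-thick. Its weights are at most $1/\rho$, and at each $t\in I$ every agent shares its cell with at least $\rho/(8\beta)-1$ others in $A$. This gives (T1).

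For (T2), let $f$ have zero sum and choose $t\in I$ with $R_t^A[f]\le2M_0[f]$. Write its cell means at that time as $y=y^\circ+\bar y\ones$, where $y^\circ$ has zero sum. Then $\norm{y^\circ}_1\le2\norm y_1\lesssim\norm f_1/\rho$. Lemma \ref{lem:local}(a) and \eqref{eq:nash} give
\begin{align*}
\norm f^2\le\sum_{j\in A}(f_j-\bar y)^2\lesssim M_0[f]+\rho\norm{y^\circ}^2\lesssim M_0[f]+\norm f_1\sqrt{M_0[f]/\rho}.
\end{align*}

\emph{Step 2: the edges supplied by $B$.} For $i\in B$ and $j\in A$, let
\begin{align*}
k_{ij}=\frac1\rho\,\big|\{t\in I:X_i(t)=X_j(t)\}\big|,\qquad k_i=\sum_{j\in A}k_{ij}\asymp1.
\end{align*}
Define a Laplacian on $A$ by
\begin{align*}
V_i[f]=\min_q\sum_{j\in A}k_{ij}(f_j-q)^2=\frac1{k_i}\sum_{j<j'}k_{ij}k_{ij'}(f_j-f_{j'})^2.
\end{align*}
The $V_i$ are conditionally independent, and $\tr V_i\le k_i\le2\beta$.

\emph{Step 3: the mean network.} Let $f\in\mathbb{R}^A$ be a unit vector with zero sum. Let $y_t$ be its cell means for $t\in I$, and set $y_t=0$ otherwise. For $|q|\le1$, Jensen's inequality gives
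\begin{align*}
8\beta\sum_{j\in A}k_{ij}(f_j-q)^2\ge\int_I\big(y_t(X_i(t))-q\big)^2dt\ge\int_0^1\big(y_t(X_i(t))-q\big)^2dt-4n^{-3}.
\end{align*}
The minimizer in $V_i[f]$ has $|q|\le1$. Thus, in the notation of Lemma \ref{lem:wave}, $\eta^2\lesssim\sum_i\E V_i[f]+n^{-2}$. Lemma \ref{lem:local}(a) gives $\rho\int_0^1L_H[y_t]\,dt\lesssim M_0[f]$. With $q_0$ from Lemma \ref{lem:wave}, it also gives
\begin{align*}
\frac12\le\int_I\sum_{j\in A}(f_j-q_0)^2dt\lesssim M_0[f]+\rho\int_0^1\|y_t-q_0\ones\|^2dt.
\end{align*}
Multiply by $\gamma$ and apply Lemma \ref{lem:wave} to get $\gamma\lesssim M_0[f]+\sum_i\E V_i[f]+n^{-2}$. By \eqref{eq:range} the last term can be dropped. Theorem \ref{thm:sample} with $b=\rho$ now shows that, with conditional probability at least $1-e^{-c\rho}$,
\begin{align}
\lambda_2\Big(M_0+\sum_{i\in B}V_i\Big)\gtrsim\gamma.
\label{eq:gapA}
\end{align}

\emph{Step 4: all agents.} Assume \eqref{eq:gapA} and $|I|,|I'|\ge1-n^{-3}$. Put $\bar R=\int_0^1R_t^{\mc{A}}dt$. Given $x\in\mathbb{R}^n$, add a constant so that its restriction $f$ to $A$ has zero sum. Then
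\begin{align*}
\bar R[x]\ge M_0[f]+\sum_{i\in B}\sum_{j\in A}k_{ij}(x_i-f_j)^2\ge M_0[f]+\sum_{i\in B}V_i[f]\gtrsim\gamma\norm f^2.
\end{align*}
For $i\in B$ we have $k_ix_i^2\le2\sum_jk_{ij}(x_i-f_j)^2+2\sum_jk_{ij}f_j^2$. Moreover $\sum_{i\in B}k_{ij}\le2\beta+n^{-2}$ for each $j$. Summing over $i$ gives $\norm x^2\lesssim\bar R[x]+\norm f^2$, and hence $\lambda_2(\bar R)\gtrsim\gamma$.

Finally, Lemma \ref{lem:local}(b) and $\norm{R_t^{\mc{A}}}\le n$ give $\bar R[x]\le C\bar Q[x]+n^{-2}\norm x^2$ for every $x$. By \eqref{eq:range}, $\lambda_2(\bar Q)\gtrsim\gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $e^{-c'\rho}$ be the failure probability in Proposition \ref{prop:gap}, and let $e^{-c'\rho/2}\le\epsilon\le1/4$. Put $T=\lceil C\gamma^{-1}\log\epsilon^{-1}\rceil\lesssim n^2$. By stationarity and a union bound, the conclusion of the proposition holds in each of the first $T$ periods, except with probability $Te^{-c'\rho}\le\epsilon/2$. On that event, Lemma \ref{lem:round} gives
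\begin{align*}
\E'\norm{z(T)}^2\le e^{-c\gamma T}\norm{x(0)}^2\le\tfrac12\epsilon^3\norm{x(0)}^2
\end{align*}
when $C$ is large. Markov's inequality shows that $\tave\le nT$.
\end{IEEEproof}

We can now prove the conjecture of \cite{SD} in our setting.

\begin{corollary}[Faster motion is never much worse]
\label{cor:conj}
Under the hypotheses of Theorem \ref{thm:main}, let $\tave'$ be the averaging time after either of the following changes.
\begin{itemize}
\item[(a)] Each trajectory $l_i(t)$ is replaced by $l_i(v_it)$, for arbitrary factors $v_i\ge1$.
\item[(b)] At every tick, all locations are drawn afresh and independently from the laws of the $l_i(0)$.
\end{itemize}
For reversible Markov trajectories, $\tave'(n,\epsilon)\lesssim\tave(n,\epsilon)$. In general, $\tave'(n,\epsilon)\lesssim\tave(n,\epsilon)\log\epsilon^{-1}$.
\end{corollary}

\begin{IEEEproof}
By the lower bounds in Theorem \ref{thm:main}, it suffices to show $\tave'\lesssim(n/\gamma)\log\epsilon^{-1}$. In case (a) the assumptions still hold, and Lemma \ref{lem:subadd} gives $D_i[\phi]\le6D_i'[\phi]$ for the new forms $D_i'$. So $\gamma'\ge\gamma/6$, and Theorem \ref{thm:main} applies.

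In case (b) successive exchanges are independent, so $\E\norm{z(t)}^2\le e^{-t\lambda_2(\E Q_0)}\norm{z(0)}^2$ given $z(0)$. Stationarity, concavity of $\lambda_2$ on Laplacians and Proposition \ref{prop:gap} give
\begin{align*}
\lambda_2(\E Q_0)=\lambda_2(\E\bar Q)\ge\E\lambda_2(\bar Q)\gtrsim\gamma.
\end{align*}
Markov's inequality completes the proof.
\end{IEEEproof}

\section{Examples revisited}

We return to the RGG, with $nr^2$ at least a large constant times $\log n$. By Theorem \ref{thm:main}, it remains to compute $\gamma$.

\subsection{Translation-invariant models}

\begin{proposition}
\label{prop:fourier}
Suppose that the law of each trajectory is invariant under translations of the torus. Put $\Delta_j(s)=l_j(s)-l_j(0)$ and
\begin{align*}
\Psi(k)=\frac1n\sum_{j=1}^n\int_0^1\E\big|e^{2\pi\mathrm{i}\,k\cdot\Delta_j(s)}-1\big|^2ds.
\end{align*}
Then $\gamma\asymp\min_{k\in\mathbb{Z}^2\setminus\{0\}}\big(r^2|k|^2+\Psi(k)\big)$.
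\end{proposition}

\begin{IEEEproof}
The matrix $D$ commutes with translations of the cells, so the characters indexed by $k\in(-K/2,K/2]^2$ diagonalize it. The contribution of $L_H$ to the $k$th eigenvalue is of order $r^2|k|^2$. The contribution of the motion is $\Psi(k)$, computed with each position rounded to the corner of its cell. Rounding changes $\Psi(k)^{1/2}$ by $O(r|k|)$. The eigenvalue is therefore of order $r^2|k|^2+\Psi(k)$. All other $k$ have $r^2|k|^2\gtrsim1$ and do not affect the order of the minimum.
\end{IEEEproof}

\begin{corollary}[The standard models]
\label{cor:models}
The models of Section \ref{sec:model} have $\gamma\asymp r^2+\sigma/n$, where $\sigma$ is as follows:
\begin{align*}
\begin{array}{ll}
m\hat v^2&\text{random walk, random waypoint and random direction,}\\
m\hat v^\alpha&\text{L\'evy flights,}\\
\min\{m_1,m_2\}\hat v^2&\text{bidirectional motion,}\\
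m\min\{a,\hat v\}^2&\text{local motion.}
\end{array}
\end{align*}
\end{corollary}

\begin{IEEEproof}
In each case $k=(1,0)$ or $k=(0,1)$ will give the upper bound.

For walks and flights, $\E e^{2\pi\mathrm{i}k\cdot\Delta(s)}=e^{-s\omega(k)}$, so $\Psi(k)\asymp\frac mn\min\{1,\omega(k)\}$. Flights have $\omega(k)=(2\pi v|k|)^\alpha$. Walks have $\omega(k)=(v/h)^2(\sin^2\pi hk_1+\sin^2\pi hk_2)$, which is of order $v^2|k|^2$ when $|k|\le1/(2r)$. Larger $k$ have $r^2|k|^2\ge1/4$.

For bidirectional motion, $\int_0^1|e^{\mathrm{i}ws}-1|^2ds\asymp\min\{1,w^2\}$ gives
\begin{align*}
n\Psi(k)\asymp m_1\min\{1,v^2k_1^2\}+m_2\min\{1,v^2k_2^2\}.
\end{align*}

For the remaining models we use that the mean of $|e^{\mathrm{i}w\cos\vartheta}-1|^2$ over a uniform angle $\vartheta$ is of order $\min\{1,w^2\}$. In the local model, the displacement in the plane has a uniform direction and length $\ell(s)=2a|\sin(vs/2a)|$. So $\Psi(k)\asymp\frac mn\int_0^1\min\{1,|k|^2\ell(s)^2\}\,ds$. This expression is smallest at $|k|=1$, where it has order $\frac mn\min\{a,\hat v\}^2$.

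In the waypoint and direction models, the speed bound gives $\Psi(1,0)\lesssim\frac mn\hat v^2$. There is also an event of constant probability on which the current direction is uniform and at least $1/4$ unit of length remains in the current leg. For waypoints, take the event that the leg has length in $[1/3,1/2]$ and the agent is in its first quarter. For $v\le1/4$, this gives $\Psi(k)\gtrsim\frac mnv^2$ for all $k\ne0$. For $v>1/4$, Lemma \ref{lem:subadd} shows that $\gamma$ is at least one sixth of its value at $v=1/4$.
\end{IEEEproof}

The distinction in \cite{SD} between horizontal and bidirectional motion thus persists at finite speed. Only the smaller of the two groups matters.

\subsection{Speed, mixing and clock rate}

\begin{corollary}[The best use of a speed limit]
Consider any mobility on the RGG that satisfies the hypotheses of Theorem \ref{thm:main}. If at most $m$ agents move, each at speed at most $v$, then
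\begin{align*}
\tave(n,\epsilon)\gtrsim\frac{n^2}{nr^2+m\hat v^2}.
\end{align*}
\end{corollary}

\begin{IEEEproof}
Take $\phi(u)=\cos(2\pi u_1/K)$, which has zero sum. Then $\rho\norm\phi^2=n/2$ and $\rho L_H[\phi]\lesssim nr^2$. Each moving agent has $D_i[\phi]\lesssim\hat v^2+r^2$. Hence $\gamma\lesssim r^2+m\hat v^2/n$.
\end{IEEEproof}

At fixed accuracy, the waypoint and direction models are therefore optimal in this class, up to constants. So is circling with radius $\hat v$, although that motion never mixes.

Corollary \ref{cor:conj} compares one mobility pattern at different speeds. Mixing times do not order different patterns. Let $m=n$. A waypoint agent with $v=r$ reaches a fresh uniform position in $O(1/r)$ periods, yet averaging takes order $n/r^2$ exchanges, as it does at rest. A Brownian agent with $v^2=r^{3/2}$ needs the longer time $\Theta(r^{-3/2})$ to mix, yet averaging takes only order $n/r^{3/2}$ exchanges.

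Now let all agents follow the waypoint model at physical speed $V$, with clocks of rate $\nu$. Then $v=V/\nu$, and the physical time needed for a fixed accuracy is
\begin{align*}
\frac{\tave}{n\nu}\asymp\frac1{\nu r^2+\min\{\nu,V^2/\nu\}}.
\end{align*}
Raising $\nu$ from $V$ to $V/r$ \emph{increases} this time by a factor of order $1/r$. An agent that exchanges often gives up its value before it has carried it far. The same mechanism underlies Taylor dispersion \cite{Taylor}.

\section{Discussion and future directions}

Under our assumptions, the order of the averaging time can be read from origin--destination statistics over one clock period. This makes it possible to evaluate a mobility pattern without a model of its long-term behavior.

Neither time symmetry nor independence can be dropped. Let all agents start at independent uniform points of the RGG and move with the common velocity $(1,\sqrt2)$. The contact graph never changes, so $\tave\asymp n/r^2$ at fixed accuracy. However, $|k_1+\sqrt2k_2|\gtrsim1/|k|$, and Proposition \ref{prop:fourier}, whose proof uses neither assumption, gives $\gamma\gtrsim r$. This example violates only (M2). Giving all agents one common random sign for the velocity restores (M2) and violates only independence.

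Three questions remain open. We have proved the factor $\log\epsilon^{-1}$ in the lower bound only for reversible Markov motion, so for waypoints the two bounds match only at fixed accuracy. We have not treated densities below $\log n$, which include the lattice model of \cite{SD}, or one-dimensional networks. Finally, motion with a net drift, such as one-way traffic, calls for a nonreversible counterpart of $\gamma$.

\appendix

\begin{IEEEproof}[Proof of \eqref{eq:nash} for the torus $\mathbb{Z}_K^d$, $d\ge2$, $K\ge3$]
The character indexed by $k\in(-K/2,K/2]^d$ has eigenvalue at least $16|k|^2/K^2$. For any $\lambda>0$, the number of nonzero $k$ with eigenvalue at most $\lambda$ is thus at most $N\min\{1,\lambda^{d/2}\}\le N\lambda$. Each normalized Fourier coefficient of $y$ has squared modulus at most $\norm y_1^2/N$. For $y$ with zero sum, Parseval's identity gives $\norm y^2\le\lambda\norm y_1^2+L_H[y]/\lambda$. Optimizing over $\lambda$ gives \eqref{eq:nash} with constant $4$.
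\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:thick}]
Property (T2) holds for $M$ as well. With $\norm f_1\le\sqrt n\norm f$, it gives $\lambda_2(M)\gtrsim1/n$.

For a vertex $u$, let $p_u$ be the probability vector proportional to the $M_0$-weights at $u$. By (T1) its entries are at most $\kappa^2/b$. Let $\pi$ be the uniform distribution, and put $f_t=e^{-tM}(p_u-\pi)$ and $h(t)=\norm{f_t}^2$. Since $e^{-tM}$ is doubly stochastic, $\norm{f_t}_1\le2$ and $h(t)\le\kappa^2/b$. Then (T2) gives
\begin{align*}
-h'=2M[f_t]\gtrsim\min\{h,bh^2\}\gtrsim bh^2,\qquad\text{so}\qquad h(t)\lesssim\frac1{b(1+t)}.
\end{align*}
Using $h(t)\le h(n)e^{-2\lambda_2(M)(t-n)}$ for $t\ge n$, we obtain
\begin{align*}
M^+[p_u]=2\int_0^\infty h(t)\,dt\lesssim\frac{\log n}b.
\end{align*}
By Jensen's inequality and (T1), $\ip{e_u-p_u}f^2\le\kappa M[f]$ for every $f$. Hence $M^+[e_u-p_u]\le\kappa$, and the bound on $M^+(u,u)$ follows.

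For the last bound, assume $\Pi_\lambda\ne0$. Choose a vertex $u$ and a unit vector $f$ in the range of $\Pi_\lambda$ that together maximize $\mu=f(u)$. Then $\mu^2=\max_w\Pi_\lambda(w,w)$. The vector $Mf$ lies in the same range and has norm at most $\lambda$, so $(Mf)(u)\le\lambda\mu$. Since $f$ attains its maximum at $u$ and $M-M_0$ is a Laplacian,
\begin{align*}
(Mf)(u)\ge(M_0f)(u)\ge\frac{\mu-\ip{p_u}f}\kappa.
\end{align*}
As $\kappa\lambda\le1/2$, we conclude that
\begin{align*}
\mu\le2\ip{p_u}f=2\ip{f_t}{e^{tM}f}\le2e^{\lambda t}h(t)^{1/2}.
\end{align*}
Taking $t=1/\lambda$ gives $\mu^2\lesssim\lambda/b$.
\end{IEEEproof}

\end{document}
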